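\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,bm}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\providecommand{\keywords}[1]{\textbf{Keywords.} #1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\q}{\overline{q}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\err}{\widehat{e}_{L^2}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Optimal Rank-Adaptive Error Bounds for Data-Driven Nonparametric Likelihood Functions}
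\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of $M$ conditional densities from $N$ simulations each, using $K$ basis functions that are orthonormal for the pooled sampling density. Jiang and Harlim bounded the mean squared error by a truncation error plus $MK/N$, assuming that the basis is given. We replace the product $MK$ by a sum. For every $r\geq1$, our estimator has mean squared error at most the error of the best rank-$r$ expansion plus an absolute constant times $\min\{MK,\,r(M+BK)\}/N$. Here $B\leq M$ is the largest ratio of a conditional density to the pooled density. We prove that this order is minimax optimal. The bound contains no logarithmic factor and uses only second moments of the basis functions. The estimator needs neither $r$ nor $B$, and its cost is of the order of one singular value decomposition. We then remove the assumption that the basis is given. The same order is attained when the sampling density is unknown and the basis is computed from the same training observations by an arbitrary rule, with a factor arbitrarily close to one in front of the approximation error. For kernel eigenvectors we bound that error by population quantities, without a spectral gap condition.
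\end{abstract}

\keywords{nonparametric likelihood function, kernel embedding of the conditional distribution, data-driven basis, low-rank estimation, oracle inequality, minimax rate}

\section{Introduction}

In many parameter estimation problems one can simulate an observation $\y$ for a given parameter $\bm\theta$, but one cannot evaluate the likelihood $p(\y|\bm\theta)$. A surrogate is then trained offline and used in Bayes' formula. Since simulations are expensive, one would like to know how many are needed for a prescribed accuracy.

Jiang and Harlim \cite{JH} studied this question for a spectral surrogate based on the kernel embedding of conditional distributions \cite{Song}. They draw $N$ independent observations at each of $M$ training parameters, and expand each density in $K$ functions that are orthonormal for the pooled sampling density $\q$. Their main result \cite[Theorem 3.6]{JH} bounds the mean and the variance of a weighted $L^2$ error $\err$. Both bounds come from the estimate
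\begin{equation}\label{eq:JH}
\E\big[\err^{\,2}\big]\leq \text{truncation error}+\frac{MK}{N}.
\end{equation}
This estimate requires neither a bound on the basis functions nor a lower bound on $\q$. It has two limitations. First, it treats the $M$ densities separately, so it gains nothing when they share a low-dimensional structure. Second, as its authors point out, it assumes that the basis is given, although the basis depends on the unknown $\q$.

Related work falls into two groups. The first deals with the unknown sampling density. Izbicki, Lee and Schafer \cite{ILS} expand the ratio of the likelihood to the marginal density in estimated kernel eigenfunctions. Their bound contains the product of the two truncation levels and the inverse squared eigenvalue gaps. The Forster--Warmuth predictor \cite{FW,MVZ,YKT} handles any fixed dictionary without assumptions on the covariate distribution. Applied to the $M$ class indicators, with parameters drawn at random, it gives \eqref{eq:JH} with $2MK/N$. Green, Balakrishnan and Tibshirani \cite{GBT} analyze regression on graph Laplacian eigenvectors, for regular densities, without proving that the eigenvectors converge. None of these results removes the product $MK$.

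The second group exploits low rank. Singular value thresholding satisfies sharp oracle inequalities once the noise is controlled in operator norm \cite{KLT}. Low-rank estimators of joint and transition densities have been analyzed for finite state spaces, histograms and wavelets \cite{ZW,CKT,LP}. General matrix concentration bounds cost a logarithm of the dimension, which trimming removes in the special case of sampling bounded entries \cite{KMO}. Under second moment assumptions, Minsker's estimator \cite{Minsker} is efficiently computable, but its bound retains the logarithm. The estimator of Catoni and Giulini \cite{CG} has no such logarithm, and is the closest earlier tool for the case of a given basis. It takes variance bounds as input and involves an optimization over all pairs of unit vectors, for which we know no efficient algorithm. To turn either estimator into a density estimate one also needs a basis that is known to be orthonormal.

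Here we remove both limitations of \eqref{eq:JH} while keeping its generality. Let $B\in[1,M]$ be the largest value of $p(\y|\bm\theta_j)/\q(\y)$. For a given basis, Theorem~\ref{thm:given} states that a single estimator satisfies, for all $r\geq1$,
\begin{equation}\label{eq:intro}
\E\big[\err^{\,2}\big]\leq \text{error of the best rank-$r$ expansion}+c\,\frac{\min\{MK,\;r(M+BK)\}}{N}.
\end{equation}
Theorem~\ref{thm:learned} gives the same order when $\q$ is unknown and the basis is learned from the training observations. Both theorems require only a logarithmic lower bound on $N$. Theorem~\ref{thm:lower} shows that the last term in \eqref{eq:intro} is optimal up to an absolute constant. When $r$ and $B$ are bounded, it is smaller than $MK/N$ by a factor of order $\min\{M,K\}$.

The main step is a matrix estimator whose analysis never bounds the operator norm of the noise. It repeatedly discards the weaker singular directions, using a fresh and smaller batch of data each time. This schedule is borrowed from median elimination for bandit problems \cite{EMM}. The final step is linear aggregation by projection \cite{Tsybakov}. For the learned basis we append the query point to the sample and use exchangeability, as in \cite{FW}, and we work with the empirical basis directly, as in \cite{GBT}.

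Section~\ref{sec:estimator} reviews the spectral representation and defines the estimator. Section~\ref{sec:error} proves the upper and lower bounds. Section~\ref{sec:basis} bounds the approximation error for analytic and data-driven bases and treats an Ornstein--Uhlenbeck example. Section~\ref{sec:conclusion} summarizes the results and their limitations.

\section{Conditional Density Estimation via Successive Elimination}\label{sec:estimator}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The singular values of $A$ are $\sigma_1(A)\geq\sigma_2(A)\geq\cdots$, padded with zeros. The letter $c$ denotes a positive absolute constant that may change between occurrences.

\subsection{Review of the spectral representation}

Let $M\geq2$, and let $p_j=p(\cdot|\bm\theta_j)$, $j=1,\ldots,M$, be probability densities on a space $\mathcal N$ with respect to a measure $dV$. No manifold structure is needed. The training data are independent observations $\y_{i,j}\sim p_j$, $i=1,\ldots,N$. Define
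\[
\q=\frac1M\sum_{j=1}^Mp_j,\qquad f_j=\frac{p_j}{\q},\qquad f=(f_1,\ldots,f_M)^\top,\qquad B=\operatorname*{ess\,sup}_{\y}\max_jf_j(\y),
\]
where we discard the set $\{\q=0\}$. Since $f_j\geq0$ and $\sum_jf_j=M$, we always have
\begin{equation}\label{eq:fbound}
1\leq\max_jf_j(\y)\leq M,\qquad |f(\y)|^2\leq M\max_jf_j(\y).
\end{equation}
In particular, finiteness of $B$ is not an additional assumption.

As in \cite{JH}, the estimates have the form $\widehat p_j=\widehat f_j\,\q$, and the error is
\begin{equation}\label{eq:loss}
\err^{\,2}=\sum_{j=1}^M\int_{\mathcal N}|\widehat p_j-p_j|^2\,\q^{-1}dV=\int_{\mathcal N}|\widehat f-f|^2\,\q\,dV.
\end{equation}
The factor $\q$ does not depend on the parameter and cancels in Bayes' formula. Hence only $\widehat f$ has to be computed.

Let $\{\psi_k\}$ be an orthonormal basis of $L^2(\mathcal N,\q)$, and put $\psi=(\psi_1,\ldots,\psi_K)^\top$. Then $f_j=\sum_kc_{kj}\psi_k$ with $c_{kj}=\int\psi_kp_j\,dV$. Let $C=(c_{kj})_{k\leq K,\,j\leq M}$. For $\widehat f=\widehat C^\top\psi$, Parseval's identity gives
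\begin{equation}\label{eq:parseval}
\err^{\,2}=\sum_{j=1}^M\sum_{k>K}c_{kj}^2+\|\widehat C-C\|^2.
\end{equation}
The first term is the truncation error in \eqref{eq:JH}, where $\widehat C$ is the matrix of sample means. We set
\begin{equation}\label{eq:AD}
\cA_r=\sum_{j=1}^M\sum_{k>K}c_{kj}^2+\sum_{i>r}\sigma_i(C)^2,\qquad \cD_r(B)=\min\{MK,\;r(M+BK)\}.
\end{equation}
By the Eckart--Young theorem, $\cA_r$ is the smallest value of \eqref{eq:parseval} over matrices of rank at most $r$. Note that $\cD_r(B)\geq\max\{M,BK\}$ for $r\geq1$.

\subsection{Estimation of the expansion coefficients}

A \emph{block} with sides $U\subseteq\R^K$ and $V\subseteq\R^M$ is the space of $K\times M$ matrices whose column space lies in the subspace $U$ and whose row space lies in the subspace $V$. The orthogonal projection onto it is $A\mapsto P_UAP_V$. Put
\[
m=\min\{K,M\},\quad T=\lfloor\log_2m\rfloor,\quad d_{-1}=\max\{K,M\},\quad d_t=\lfloor m2^{-t}\rfloor\quad(t\geq0).
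\]
The input consists of $K\times M$ matrices $Y_0,\ldots,Y_{T+1}$, which will be estimates of the coefficient matrix from disjoint batches.

\begin{itemize}
\item[(\textit{1-A})] Start with the block $\cE_0=\R^{K\times M}$.
\item[(\textit{1-B})] For $t=0,\ldots,T$, the block $\cE_t$ has sides of dimensions $d_{t-1}$ and $d_t$. Let $\Pi_t$ be the projection onto it, and set $X_t=\Pi_tY_t$. Compute a singular value decomposition of $X_t$, viewed as a map between the two sides. Replace the side of dimension $d_{t-1}$ by the span of the $d_{t+1}$ leading singular vectors on that side. Keep the other side, and call the new block $\cE_{t+1}$.
\item[(\textit{1-C})] Return the orthogonal projection $\widehat C$ of $Y_{T+1}$ onto $\operatorname{span}\{X_0,\ldots,X_T\}$.
\end{itemize}

Ties are broken by a fixed measurable rule. The blocks are nested, and $\cE_{T+1}=\{0\}$. Since the dimensions decrease geometrically, the total cost is of the order of one singular value decomposition of a $K\times M$ matrix.

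\section{Error Estimation}\label{sec:error}

We first analyze Procedures (\textit{1-A})--(\textit{1-C}) for general random matrices. We then apply the result to a given basis and to a learned basis.

\subsection{Error estimation using second moments}

For $\tau\geq0$, let
\[
G_\tau(A)=\sum_i\big(\sigma_i(A)^2-\tau^2\big)_+ .
\]
The following deterministic inequality controls the loss of $G_\tau$ in one elimination step. The noise enters only through an intermediate singular value and through its action on the singular vectors of the signal.

\begin{proposition}\label{prop:cut}
Let $X=A+\Delta$. Let $P$ and $Q$ be the projections onto the $s$ leading left and right singular vectors in a singular value decomposition of $X$. Suppose that $2k\leq s$ and $\sigma_{k+1}(A)\leq\tau$. Let $(\sigma_i,u_i,v_i)$ be the singular triples of $A$, and put
\[
\delta=\sigma_{k+1}(\Delta),\qquad \nu_i^2=|\Delta v_i|^2+|\Delta^\top u_i|^2 .
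\]
Then, for every $\eta>0$,
\begin{equation}\label{eq:cut}
\min\{G_\tau(PA),G_\tau(AQ)\}\geq\sum_i\Big(\sigma_i^2-(1+\eta)^2(\tau+\delta)^2-(1+\eta^{-1})^2\nu_i^2\Big)_+ .
\end{equation}
\end{proposition}

\begin{proof}
By Weyl's inequality, $\sigma_{s+1}(X)\leq\sigma_{2k+1}(X)\leq\rho:=\tau+\delta$. Hence the matrix
\[
(I-P)X=X(I-Q)=(I-P)X(I-Q)
\]
has operator norm at most $\rho$. Let $\alpha_i=|(I-P)u_i|$ and $\beta_i=|(I-Q)v_i|$. Apply $I-P$ to $\sigma_iu_i=Xv_i-\Delta v_i$, and $I-Q$ to $\sigma_iv_i=X^\top u_i-\Delta^\top u_i$. This gives
\[
\sigma_i\alpha_i\leq\rho\beta_i+\nu_i,\qquad \sigma_i\beta_i\leq\rho\alpha_i+\nu_i,
\]
so $(\sigma_i-\rho)\max\{\alpha_i,\beta_i\}\leq\nu_i$. Therefore
\begin{equation}\label{eq:angle}
\sigma_i\max\{\alpha_i,\beta_i\}\leq(1+\eta^{-1})\nu_i\qquad\text{whenever }\sigma_i>(1+\eta)\rho .
\end{equation}
The positive part of a symmetric matrix dominates both that matrix and zero. Since the $u_i$ are orthonormal,
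\[
G_\tau(AQ)=\tr\big(AQA^\top-\tau^2I\big)_+\geq\sum_i\big(u_i^\top AQA^\top u_i-\tau^2\big)_+=\sum_i\big(\sigma_i^2-\sigma_i^2\beta_i^2-\tau^2\big)_+ .
\]
If $\sigma_i>(1+\eta)\rho$, the $i$th term here is at least the $i$th term of \eqref{eq:cut}, by \eqref{eq:angle}. Otherwise the $i$th term of \eqref{eq:cut} is zero. The bound for $PA$ follows by transposition.
\end{proof}

Let $\cF_0\subseteq\cdots\subseteq\cF_{T+2}$ be $\sigma$-fields with $\cF_0$ trivial, and write $\E_t=\E[\,\cdot\,|\cF_t]$. Suppose that $Y_t$ is square integrable and $\cF_{t+1}$-measurable, and put
\[
A_t=\E_tY_t,\qquad \Xi_t=Y_t-A_t,\qquad D=\sum_{t=0}^T\big(\E\|A_{t+1}-A_t\|^2\big)^{1/2}.
\]
The drift $D$ will vanish for a given basis. For a learned basis it accounts for sampling without replacement.

\begin{theorem}\label{thm:matrix}
Let $\gamma>0$ and $1\leq B\leq M$, and put $\gamma_t=2^{t/2}\gamma$. Assume that for $0\leq t\leq T+1$, all $W\in\R^{K\times M}$ and all unit vectors $u\in\R^K$,
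\begin{equation}\label{eq:moments}
\E_t\langle\Xi_t,W\rangle^2\leq\gamma_tB\|W\|^2,\qquad \E_t|\Xi_t^\top u|^2\leq\gamma_tM .
\end{equation}
Then the output of Procedures (\textit{1-A})--(\textit{1-C}) satisfies, for every integer $r\geq1$,
\[
\big(\E\|\widehat C-A_0\|^2\big)^{1/2}\leq\Big(\sum_{i>r}\sigma_i(A_0)^2+c\,\gamma\,\cD_r(B)\Big)^{1/2}+2D .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the noise in a block.} For $0\leq t\leq T$, put
\[
\Delta_t=\Pi_t\Xi_t,\qquad k_t=\lfloor d_{t+1}/2\rfloor=\lfloor d_t/4\rfloor,\qquad \mu^2=8\gamma(M+BK),\qquad \mu_t=2^{-t/4}\mu .
\]
The block $\cE_t$ is $\cF_t$-measurable. We claim that, for $\cF_t$-measurable unit vectors $u$ and $v$ in its two sides,
\begin{equation}\label{eq:blocknoise}
\E_t\|\Delta_t\|^2\leq(k_t+1)\mu_t^2,\qquad \E_t\big(|\Delta_tv|^2+|\Delta_t^\top u|^2\big)\leq\mu_t^2 .
\end{equation}
To see this, sum \eqref{eq:moments} over orthonormal bases and use $d_t\leq4(k_t+1)$. For $t=0$, the two left sides are at most
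\[
\gamma MK\leq4\gamma(k_0+1)\max\{K,M\}\qquad\text{and}\qquad\gamma(BK+M).
\]
For $t\geq1$, the first condition in \eqref{eq:moments} bounds them by $\gamma_tBd_{t-1}d_t$ and $\gamma_tB(d_{t-1}+d_t)$. Since $d_t\leq d_{t-1}\leq2^{1-t}K$, the claim follows.

\emph{Step 2: a potential.} Let $\eta_t=2^{-t/8}/12$, and define thresholds backwards by
\[
\tau_{T+1}=\mu,\qquad \tau_t=(1+\eta_t)\big(\tau_{t+1}+\mu_t+\mu_t/\eta_t\big).
\]
Then $\tau_t\geq\tau_{t+1}\geq\mu$. Summing geometric series gives a bound independent of $T$:
\begin{equation}\label{eq:tau}
\tau_0\leq\exp\Big(\sum_{t\geq0}\eta_t\Big)\Big(1+\sum_{t\geq0}2^{-t/4}+12\sum_{t\geq0}2^{-t/8}\Big)\mu\leq c\mu .
\end{equation}
For $A\in\R^{K\times M}$ and $0\leq t\leq T+1$, define
\[
\Phi_t(A)=\min_{Z\in\cE_t}\big\{\|A-Z\|^2+\tau_t^2\rank Z\big\},\qquad
\Lambda_t(A)=\min\Big\{\Phi_t(A),\ \min_{0\leq s<t}\|A-X_s\|^2\Big\},
\]
with $\Lambda_0=\Phi_0$. By the Eckart--Young theorem,
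\begin{equation}\label{eq:Phi}
\Phi_t(A)=\|A-\Pi_tA\|^2+\sum_i\min\{\sigma_i(\Pi_tA)^2,\tau_t^2\}=\|A\|^2-G_{\tau_t}(\Pi_tA).
\end{equation}
Also, $\Lambda_t^{1/2}$ is $1$-Lipschitz, being an infimum of $1$-Lipschitz functions.

\emph{Step 3: the potential does not increase in mean.} We show that
\begin{equation}\label{eq:super}
\E_t\Lambda_{t+1}(A_t)\leq\Lambda_t(A_t),\qquad 0\leq t\leq T .
\end{equation}
The terms $\|A_t-X_s\|^2$ with $s<t$ are $\cF_t$-measurable and occur in both minima. It therefore suffices to prove that
\[
\min\big\{\E_t\|A_t-X_t\|^2,\ \E_t\Phi_{t+1}(A_t)\big\}\leq\Phi_t(A_t).
\]
We distinguish two $\cF_t$-measurable cases.

Suppose that $\sigma_{k_t+1}(\Pi_tA_t)>\tau_{t+1}$. Then at least $k_t+1$ terms of the sum in \eqref{eq:Phi} are at least $\mu^2$. By orthogonality and \eqref{eq:blocknoise},
\[
\E_t\|A_t-X_t\|^2=\|A_t-\Pi_tA_t\|^2+\E_t\|\Delta_t\|^2\leq\Phi_t(A_t).
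\]

Suppose instead that $\sigma_{k_t+1}(\Pi_tA_t)\leq\tau_{t+1}$. Apply Proposition~\ref{prop:cut} within the block to $X_t=\Pi_tA_t+\Delta_t$, with $s=d_{t+1}$, $k=k_t$, $\tau=\tau_{t+1}$ and $\eta=\eta_t$. The matrix $\Pi_{t+1}A_t$ is either $P(\Pi_tA_t)$ or $(\Pi_tA_t)Q$. The singular triples of $\Pi_tA_t$ are $\cF_t$-measurable, and $\delta^2\leq\|\Delta_t\|^2/(k_t+1)$. Thus \eqref{eq:blocknoise} gives $\E_t\delta^2\leq\mu_t^2$ and $\E_t\nu_i^2\leq\mu_t^2$, whence
\[
\E_t\big[(1+\eta_t)^2(\tau_{t+1}+\delta)^2+(1+\eta_t^{-1})^2\nu_i^2\big]
\leq(1+\eta_t)^2\big[(\tau_{t+1}+\mu_t)^2+\mu_t^2/\eta_t^2\big]\leq\tau_t^2 .
\]
Jensen's inequality, applied to each positive part in \eqref{eq:cut}, yields
\[
\E_tG_{\tau_{t+1}}(\Pi_{t+1}A_t)\geq G_{\tau_t}(\Pi_tA_t).
\]
By \eqref{eq:Phi}, this is $\E_t\Phi_{t+1}(A_t)\leq\Phi_t(A_t)$. This proves \eqref{eq:super}.

\emph{Step 4: iteration and projection.} Put $a^2=\E\Lambda_1(A_0)$. We have $a^2\leq\E\|A_0-X_0\|^2\leq\gamma MK$, and $a^2\leq\Phi_0(A_0)$ by \eqref{eq:super}. With \eqref{eq:tau}, these imply
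\begin{equation}\label{eq:a}
a^2\leq\sum_{i>r}\sigma_i(A_0)^2+c\,\gamma\,\cD_r(B).
\end{equation}
The Lipschitz property and Minkowski's inequality give
\[
\big(\E\Lambda_{t+1}(A_{t+1})\big)^{1/2}\leq\big(\E\Lambda_{t+1}(A_t)\big)^{1/2}+\big(\E\|A_{t+1}-A_t\|^2\big)^{1/2}.
\]
Iterating with \eqref{eq:super}, we obtain $\E\Lambda_{T+1}(A_{T+1})\leq(a+D)^2$.

The space $S=\operatorname{span}\{X_0,\ldots,X_T\}$ is $\cF_{T+1}$-measurable and has dimension at most $T+1$. Since $\cE_{T+1}=\{0\}$, we have $\operatorname{dist}(A,S)^2\leq\Lambda_{T+1}(A)$ for every $A$. Orthogonality and \eqref{eq:moments} now give
\[
\E\|\widehat C-A_{T+1}\|^2\leq(a+D)^2+(T+1)\gamma_{T+1}B\leq(a+D)^2+3\gamma BK,
\]
where we used $(T+1)2^{(T+1)/2}\leq3\cdot2^T\leq3K$. Since $(\E\|A_{T+1}-A_0\|^2)^{1/2}\leq D$, it follows that
\[
\big(\E\|\widehat C-A_0\|^2\big)^{1/2}\leq(a^2+3\gamma BK)^{1/2}+2D .
\]
The theorem follows from \eqref{eq:a} and $BK\leq\cD_r(B)$.
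\end{proof}

\subsection{Error estimation using a given basis}

We return to the setting of \cite[Theorem 3.6]{JH}, in which $\psi_1,\ldots,\psi_K$ are known. Assume that $N\geq2T+4$. At each parameter, take disjoint batches of sizes
\[
N_t=\big\lceil 2^{-t/2}N/8\big\rceil,\qquad t=0,\ldots,T+1 .
\]
This is possible because $\sum_tN_t\leq N/2+T+2\leq N$. Let column $j$ of $Y_t$ be the mean of $\psi(\y_{i,j})$ over batch $t$. Compute $\widehat C$ by Procedures (\textit{1-A})--(\textit{1-C}), and set $\widehat f=\widehat C^\top\psi$.

\begin{theorem}\label{thm:given}
Let $N\geq2\log_2\min\{K,M\}+4$. For arbitrary densities $p_1,\ldots,p_M$, any orthonormal basis of $L^2(\mathcal N,\q)$, and every integer $r\geq1$,
\begin{equation}\label{eq:given}
\E\big[\err^{\,2}\big]\leq\cA_r+c\,\frac{\min\{MK,\;r(M+BK)\}}{N}.
\end{equation}
In particular, the right side bounds both $(\E[\err])^2$ and $\Var[\err]$.
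\end{theorem}

\begin{proof}
Let $\cF_t$ be generated by the batches with index less than $t$. Then $A_t=C$ and $D=0$. The columns of $\Xi_t$ are centered, mutually independent, and independent of $\cF_t$. Writing $W_j$ for the columns of $W$, we have
\[
\E_t\langle\Xi_t,W\rangle^2\leq\frac1{N_t}\sum_{j=1}^M\int(W_j^\top\psi)^2f_j\,\q\,dV\leq\frac{B\|W\|^2}{N_t}.
\]
Since $\sum_jf_j=M$, we also have, for a unit vector $u$,
\[
\E_t|\Xi_t^\top u|^2\leq\frac1{N_t}\sum_{j=1}^M\int(u^\top\psi)^2f_j\,\q\,dV=\frac{M}{N_t}.
\]
This second calculation is the one behind \eqref{eq:JH}; see \cite[Proposition 3.5]{JH}. Thus \eqref{eq:moments} holds with $\gamma=8/N$. Theorem~\ref{thm:matrix} and \eqref{eq:parseval} give \eqref{eq:given}.
\end{proof}

To make the sampling term smaller than a tolerance $\delta$, the bound \eqref{eq:JH} asks for $N$ of order $MK/\delta$. By Theorem~\ref{thm:given}, order $r(M+BK)/\delta$ suffices, where $r\geq1$ is any rank with $\sum_{i>r}\sigma_i(C)^2\leq\delta$. No smoothness in $\bm\theta$ is required.

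\begin{remark}
Thresholding the singular values of the sample mean matrix at a prescribed level does not give \eqref{eq:given}.
{\normalfont Take all $p_j$ uniform on $[0,1]$, so that $B=1$. Let $\psi_1=1$, and let $\psi_2,\ldots,\psi_K$ have mean zero and values $\pm a^{-1/2}$ on disjoint intervals of length $a$, and vanish elsewhere. Then $\cA_1=0$. As $a\to0$, exactly one observation falls in these intervals with probability $(1+o(1))MN(K-1)a$. On this event the sample mean matrix differs from $C$ in one entry, by $\pm1/(N\sqrt a)$. Thresholding at a level independent of $a$ changes the matrix by a bounded amount. The mean squared error is therefore at least $(1-o(1))M(K-1)/N$.}
\end{remark}

\begin{remark}
Theorem~\ref{thm:given} extends to correlated batches.
{\normalfont Suppose that each batch at each parameter is a separate, independent stationary trajectory. Suppose also that every square integrable observable has lag-$l$ autocorrelation at most $\varrho^l$, where $0\leq\varrho<1$. The two variance bounds in the proof are multiplied by at most $(1+\varrho)/(1-\varrho)$, and so is the last term of \eqref{eq:given}.}
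\end{remark}

\subsection{Error estimation using a learned basis}

We now assume no knowledge of $\q$ or of an orthonormal basis. Put $n=\lfloor MN/2\rfloor$, and let $K\leq n$. A \emph{basis rule} is any measurable map that takes a list $\z=(\z_1,\ldots,\z_n)$ of points of $\mathcal N$ to a matrix
\[
\Psi=\Psi(\z)\in\R^{n\times K},\qquad n^{-1}\Psi^\top\Psi=I .
\]
For example, one may orthonormalize the $K$ leading diffusion maps eigenvectors \cite{CL} of the list. We denote row $i$ of $\Psi$ by $\Psi_i^\top$.

Let $F$ be the $n\times M$ matrix with rows $f(\z_i)^\top$. For independent $\z_i\sim\q$, define
\begin{equation}\label{eq:Ahat}
\widehat\cA_r=\E\min_{\rank Z\leq r}\frac1n\|F-\Psi Z\|^2,\qquad B_n=\E\max_{i\leq n,\,j\leq M}f_j(\z_i)\leq B .
\end{equation}
The first quantity is the counterpart of $\cA_r$ for the learned basis, and is estimated in Section~\ref{sec:basis}. The second can be much smaller than $B$.

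Fix $\varepsilon\in(0,1]$. The estimate at a query point $\y$ is computed as follows. The random choices are independent of the training data, and are made once for all queries.

\begin{itemize}
\item[(\textit{2-A})] Draw $n-1$ independent uniform labels from $\{1,\ldots,M\}$. Pair each label $j$ with the next unused observation at $\bm\theta_j$. If some label occurs more than $N$ times, return $\widehat f=0$.
\item[(\textit{2-B})] Draw an independent uniform permutation $\pi$ of $\{1,\ldots,n\}$. Place the pairs in positions $\pi(1),\ldots,\pi(n-1)$, and write $(\z_i,J_i)$ for the pair in position $i$. Put $\z_{\pi(n)}=\y$ and compute $\Psi(\z)$.
\item[(\textit{2-C})] From the beginning of the sequence $\pi(1),\pi(2),\ldots$, cut consecutive batches $I_0,\ldots,I_{T+1}$ of sizes $n_t=\lceil2^{-t/2}\varepsilon n/16\rceil$. With $e_j$ the coordinate vectors of $\R^M$, set
\[
Y_t=\frac{M}{n_t}\sum_{i\in I_t}\Psi_i\,e_{J_i}^\top .
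\]
\item[(\textit{2-D})] Apply Procedures (\textit{1-A})--(\textit{1-C}), and return $\widehat f(\y)=\widehat C^\top\Psi_{\pi(n)}$.
\end{itemize}

\begin{theorem}\label{thm:learned}
Let $N\geq24\max\{\log M,\,1/\varepsilon\}$ and $K\leq n$. For arbitrary densities $p_1,\ldots,p_M$, any basis rule, and every integer $r\geq1$,
\begin{equation}\label{eq:learned}
\E\big[\err^{\,2}\big]\leq(1+\varepsilon)^2\,\widehat\cA_r+c\,\frac{\min\{MK,\;r(M+B_nK)\}}{\varepsilon N}.
\end{equation}
The expectation is over the training data and the random choices of the procedure.
\end{theorem}

\begin{proof}
We have $n\geq MN/3\geq8M/\varepsilon$ and $T+2\leq2M$. Hence
\begin{equation}\label{eq:budget}
\sum_{t=0}^{T+1}n_t\leq\frac{\varepsilon n}{4}+T+2\leq\frac{\varepsilon n}{2}.
\end{equation}
In particular, the batches exist and do not contain the query.

\emph{Step 1: reduction to identically distributed pairs.} The count of each label is binomial with mean at most $N/2$. By the exponential Markov inequality, it exceeds $N$ with probability at most $2^{-N}e^{N/2}\leq e^{-N/6}$. The squared error of $\widehat f=0$ is at most $M^2$. Failure in (\textit{2-A}) therefore contributes at most
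\begin{equation}\label{eq:failure}
M^3e^{-N/6}\leq Me^{-N/12}\leq5M/N
\end{equation}
to the mean squared error.

Extend the sample at each parameter to an infinite independent sequence, and run the procedure without the failure rule. The resulting estimator agrees with ours unless failure occurs, so it suffices to bound its error. Its pairs are i.i.d., with first coordinate distributed as $\q$ and with $\mathbb P(J_i=j\,|\,\z_i)=f_j(\z_i)/M$.

By \eqref{eq:loss}, the mean squared error is the expected squared error at an independent query $\y\sim\q$. Give this query a label from the same conditional law; the label is never used. Then all $n$ pairs $(\z_i,J_i)$ are i.i.d.\ and independent of $\pi$.

Let $R_t$ be the set of positions outside $I_0\cup\cdots\cup I_{t-1}$. By \eqref{eq:budget}, $|R_t|\geq(1-\varepsilon/2)n\geq n/2$ for $t\leq T+2$. Given all the pairs and all the batches, $\Psi$ and $\widehat C$ are fixed, and $\pi(n)$ is uniform on $R_{T+2}$. Since $(1-\varepsilon/2)^{-1}\leq1+\varepsilon$,
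\begin{equation}\label{eq:query}
\E\big|\widehat C^\top\Psi_{\pi(n)}-f(\z_{\pi(n)})\big|^2\leq(1+\varepsilon)\,\E\,\frac1n\|\Psi\widehat C-F\|^2 .
\end{equation}

\emph{Step 2: the moment conditions.} Condition on $\z$, and put $B_\z=\max_{i,j}f_j(\z_i)\in[1,M]$. Let $\cF_t$ be generated by $I_0,\ldots,I_{t-1}$ and their labels. Given $\cF_t$, the batch $I_t$ is a uniform subset of $R_t$ of size $n_t$. The labels in $R_t$ are still independent, with $\E_t[Me_{J_i}]=f(\z_i)$. Thus
\[
A_t=\frac1{|R_t|}\sum_{i\in R_t}\Psi_if(\z_i)^\top,\qquad A_0=\frac1n\Psi^\top F .
\]
For a real function $g(i,j)$, two distinct draws from $R_t$ give values $g(i,J_i)$ with nonpositive covariance. Indeed, the covariance is $-(|R_t|-1)^{-1}$ times the variance over $i\in R_t$ of $\E_tg(i,J_i)$. Therefore
\begin{equation}\label{eq:wor}
\Var\Big[\frac1{n_t}\sum_{i\in I_t}g(i,J_i)\,\Big|\,\cF_t\Big]\leq\frac{2}{n\,n_t}\sum_{i=1}^n\sum_{j=1}^M\frac{f_j(\z_i)}{M}\,g(i,j)^2 .
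\end{equation}
Apply this to $g(i,j)=M\Psi_i^\top We_j$, and to each coordinate of $M(u^\top\Psi_i)e_j$. Using $\Psi^\top\Psi=nI$, we get
\[
\E_t\langle\Xi_t,W\rangle^2\leq\frac{2M}{n_t}B_\z\|W\|^2,\qquad \E_t|\Xi_t^\top u|^2\leq\frac{2M}{n_t}M .
\]
Hence \eqref{eq:moments} holds with $B_\z$ in place of $B$ and $\gamma=96/(\varepsilon N)$.

\emph{Step 3: the drift.} Removing $I_t$ from $R_t$ gives
\[
A_{t+1}-A_t=\frac{n_t}{|R_{t+1}|}\Big(A_t-\frac1{n_t}\sum_{i\in I_t}\Psi_if(\z_i)^\top\Big).
\]
This expression involves no labels. Applying \eqref{eq:wor} to each entry, and then \eqref{eq:fbound}, we obtain
\[
\E_t\|A_{t+1}-A_t\|^2\leq\frac{4n_t^2}{n^2}\cdot\frac{2}{n\,n_t}\sum_{i=1}^n|\Psi_i|^2|f(\z_i)|^2\leq\frac{8n_tKMB_\z}{n^2}.
\]
For $t\leq T$ we have $2^{-t/2}n\geq8$, and hence $n_t\leq2^{-t/2}n/4$. Summing the square roots gives $D^2\leq cKMB_\z/n\leq cKB_\z/N$.

\emph{Step 4: conclusion.} For every $Z\in\R^{K\times M}$,
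\[
\frac1n\|F-\Psi Z\|^2=\frac1n\|F-\Psi A_0\|^2+\|Z-A_0\|^2 .
\]
Apply Theorem~\ref{thm:matrix} conditionally on $\z$, and use $(x+y)^2\leq(1+\varepsilon)x^2+2y^2/\varepsilon$ and $KB_\z\leq\cD_r(B_\z)$. The result is
\[
\E\Big[\frac1n\|F-\Psi\widehat C\|^2\,\Big|\,\z\Big]\leq(1+\varepsilon)\min_{\rank Z\leq r}\frac1n\|F-\Psi Z\|^2+c\,\frac{\cD_r(B_\z)}{\varepsilon N}.
\]
Since $\cD_r$ is concave, $\E\cD_r(B_\z)\leq\cD_r(B_n)$. Combining this with \eqref{eq:query} and \eqref{eq:failure} proves \eqref{eq:learned}.
\end{proof}

In both theorems one can obtain a nonnegative likelihood by projecting $\widehat f(\y)$ onto the set $\{x\in\R^M:x_j\geq0,\ \sum_jx_j=M\}$. This set is convex and contains $f(\y)$, so the projection does not increase the error.

\subsection{Optimality of the error estimates}

The next result shows that the dependence on $M$, $K$, $r$ and $B$ cannot be improved, even when $\q$ and the basis are known.

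\begin{theorem}\label{thm:lower}
Let $M\geq4$, $K\geq3$, $r\geq3$, $2\leq B\leq M$ and $N\geq K$. There are orthonormal functions $\psi_1,\ldots,\psi_K$ on $[0,1]$ with the following property. For every estimator, there are densities $p_1,\ldots,p_M$ with $\q=1$, $\max_jf_j\leq B$ and $\cA_r=0$, for which
\[
\E\big[\err^{\,2}\big]\geq\frac{\min\{MK,\;r(M+BK)\}}{1600\,N}.
\]
\end{theorem}

\begin{proof}
Let $\ell\geq1$ and $1\leq h\leq K$ be integers, and let $b\geq1$ satisfy $2\ell b\leq M$. Divide $S=[0,1/b]$ into $h$ equal intervals. Let $\chi_k$ equal $+1$ and $-1$ on the two halves of the $k$th interval, and zero elsewhere. For $t_{ak}\in[-1/2,1/2]$, define
\[
p_{2a-1}=b\Big(\mathbf 1_S+\sum_{k=1}^ht_{ak}\chi_k\Big),\qquad p_{2a}=b\Big(\mathbf 1_S-\sum_{k=1}^ht_{ak}\chi_k\Big),\qquad a=1,\ldots,\ell .
\]
The remaining densities, if any, equal $(M-2\ell b\,\mathbf 1_S)/(M-2\ell)$. These are probability densities with $\q=1$.

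Put $\widehat t_{ak}=h\int\widehat f_{2a-1}\chi_k$. Since $\int\chi_k^2=1/(bh)$, Bessel's inequality gives
\[
\err^{\,2}\geq\frac bh\sum_{a,k}(\widehat t_{ak}-t_{ak})^2 .
\]
Give the $t_{ak}$ independent priors with density $2\cos^2(\pi t)$ on $[-1/2,1/2]$. This density vanishes at the endpoints and has Fisher information $4\pi^2$. The information in the training data about $t_{ak}$, with the other coordinates fixed, is
\[
\frac{2N}{h(1-t_{ak}^2)}\leq\frac{8N}{3h}.
\]
The van Trees inequality \cite{GL} bounds the Bayes squared error from below by the reciprocal of the sum of the prior information and the mean data information. As $h\leq N$, each coordinate has Bayes error at least $h/(43N)$. The Bayes value of $\E[\err^{\,2}]$ is therefore at least $\ell bh/(43N)$.

We make two choices. First, take $b=1$, $\ell=\lfloor M/2\rfloor$ and $h=\min\{r,K\}-1$. The densities are at most $3/2$ and lie in $\operatorname{span}\{1,\chi_1,\ldots,\chi_h\}$, which has dimension $\min\{r,K\}$. Here $\ell bh\geq\min\{rM,MK\}/5$.

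Second, take
\[
\ell=\min\{r-2,\lfloor M/4\rfloor\},\qquad b=\min\{2B/3,\,M/(2\ell)\},\qquad h=K-2 .
\]
The densities are at most $\max\{3b/2,2\}\leq B$. They lie in the fixed $K$-dimensional space $\operatorname{span}\{1,\mathbf 1_S,\chi_1,\ldots,\chi_h\}$, and span a subspace of dimension at most $\ell+2\leq r$. From $\ell\geq\min\{r/3,M/7\}$ and $B\geq2$ we get $\ell b\geq\min\{rB,M\}/6$. Hence $\ell bh\geq\min\{rBK,MK\}/18$.

In each case choose $\psi_1,\ldots,\psi_K$ so that their span contains the indicated fixed space; then $\cA_r=0$. The better choice has $\ell bh\geq\cD_r(B)/36$, and $36\cdot43<1600$.
\end{proof}

\section{Basis Functions}\label{sec:basis}

We now bound the term $\widehat\cA_r$ of Theorem~\ref{thm:learned} by population quantities. Let $s_1^2\geq\cdots\geq s_M^2$ be the eigenvalues of $\int ff^\top\q\,dV$, and let $Q_r$ project onto its $r$ leading eigenvectors. With $H=\Psi\Psi^\top/n$, we have
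\[
\|F-HFQ_r\|^2\leq\|(I-H)F\|^2+\|F(I-Q_r)\|^2 .
\]
Taking expectations shows that, for every basis rule,
\begin{equation}\label{eq:split}
\widehat\cA_r\leq\widehat\cA_K+\sum_{i>r}s_i^2,\qquad \widehat\cA_K=\E\,\frac1n\|(I-H)F\|^2 .
\end{equation}

\subsection{Analytic basis functions}

Let $\mathcal V$ be a fixed $K$-dimensional space of measurable functions, such as a span of cosines or Hermite polynomials. Choose $\Psi$ so that its column space contains $(g(\z_i))_{i\leq n}$ for every $g\in\mathcal V$. Evaluating a fixed approximant at the points $\z_i$ in \eqref{eq:Ahat} gives
\[
\widehat\cA_r\leq\inf\Big\{\sum_{j=1}^M\int|f_j-g_j|^2\,\q\,dV:\ g_j\in\mathcal V,\ \dim\operatorname{span}\{g_1,\ldots,g_M\}\leq r\Big\}.
\]
In particular, $\widehat\cA_r\leq\cA_r$ when $\mathcal V=\operatorname{span}\{\psi_1,\ldots,\psi_K\}$. Thus any spanning set of this space suffices to attain the order in Theorem~\ref{thm:given}, without knowledge of its Gram matrix in $L^2(\mathcal N,\q)$.

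\subsection{Data-driven basis functions}

Let $\kappa$ be a measurable positive semidefinite kernel with a separable reproducing kernel Hilbert space $\cH$, and suppose that $\int\kappa(\y,\y)\,\q\,dV<\infty$. Let $(\lambda_k,\psi_k)$, with $\lambda_1\geq\lambda_2\geq\cdots>0$, be the eigenpairs of its integral operator on $L^2(\mathcal N,\q)$. We assume that the $\psi_k$ are complete, as they are for the Gaussian kernel. These functions are unknown. The basis rule takes as the columns of $\Psi/\sqrt n$ the $K$ leading orthonormal eigenvectors of $(\kappa(\z_i,\z_{i'})/n)_{i,i'}$.

\begin{proposition}\label{prop:kernel}
Put $\rho_K=\min_{0\leq l\leq K}(K+1-l)^{-1}\sum_{k>l}\lambda_k$. For this basis rule,
\[
\widehat\cA_r\leq2\sum_{j=1}^M\sum_{k}\min\Big\{1,\frac{\rho_K}{\lambda_k}\Big\}c_{kj}^2+\sum_{i>r}s_i^2 .
\]
\end{proposition}

\begin{proof}
Define $\mathcal S:\cH\to\R^n$ by $\mathcal Sg=(g(\z_i))_i/\sqrt n$. Then $\mathcal S\mathcal S^*$ is the kernel matrix. Denote its eigenvalues, padded with zeros, by $\widehat\lambda_1\geq\widehat\lambda_2\geq\cdots$. By the choice of $\Psi$,
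\begin{equation}\label{eq:rkhs}
|(I-H)\mathcal Sg|^2\leq\widehat\lambda_{K+1}\|g\|_{\cH}^2 .
\end{equation}
The operator $\E[\mathcal S^*\mathcal S]$ has nonzero eigenvalues $\lambda_k$. Let $P_l$ project onto its $l$ leading eigenvectors. The variational principle gives the known comparison \cite{STWCK}
\[
\E\sum_{k>l}\widehat\lambda_k\leq\E\tr\big((I-P_l)\mathcal S^*\mathcal S\big)=\sum_{k>l}\lambda_k .
\]
Since $(K+1-l)\widehat\lambda_{K+1}\leq\sum_{k>l}\widehat\lambda_k$, we have $\E\widehat\lambda_{K+1}\leq\rho_K$.

Let $g_j=\sum_{\lambda_k>\rho_K}c_{kj}\psi_k$. This is a finite sum, with $\|g_j\|_{\cH}^2=\sum_{\lambda_k>\rho_K}c_{kj}^2/\lambda_k$. Writing $f_j=(f_j-g_j)+g_j$ and using \eqref{eq:rkhs}, we get
\[
\widehat\cA_K\leq2\sum_{j=1}^M\Big(\int|f_j-g_j|^2\,\q\,dV+\rho_K\|g_j\|_{\cH}^2\Big).
\]
Parseval's identity and \eqref{eq:split} complete the proof.
\end{proof}

For illustration, suppose that $\lambda_k=O(k^{-2\alpha})$ with $\alpha>1/2$, that $B$ and $\max_j\|f_j\|_{\cH}$ are bounded, and that the $f_j$ span a space of dimension $r$. Then $\rho_K=O(K^{-2\alpha})$. Theorem~\ref{thm:learned}, with $\varepsilon=1$ and $K=\lceil(MN/r)^{1/(2\alpha+1)}\rceil$, gives
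\[
\frac1M\,\E\big[\err^{\,2}\big]=O\Big(\Big(\frac{r}{MN}\Big)^{\frac{2\alpha}{2\alpha+1}}+\frac rN\Big).
\]
Under these assumptions \eqref{eq:JH} gives $O(N^{-2\alpha/(2\alpha+1)})$, and it requires the exact eigenfunctions. The nonparametric term now depends on the total number $MN$ of simulations. For comparison, the exponent obtained in \cite{ILS} for one density ratio with estimated eigenfunctions is $2\alpha/(8\alpha+3)$, under an additional gap condition.

\subsection{Example: the Ornstein--Uhlenbeck process}

Low rank need only hold approximately. Consider Example I of \cite{JH}, where $\y=(y_1,y_2)$ has independent centered Gaussian components. Let the two variances range over a regular $L\times L$ grid in $[5,12]^2$, so that $M=L^2$. We allow any $L\geq2$, and all constants below are independent of $L$. Write $g_s$ for the $N(0,s)$ density and $\overline g$ for its average over the $L$ grid values, so that $\q(\y)=\overline g(y_1)\overline g(y_2)$.

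We first bound $B_n$. For $s\in[5,12]$ we have $|\partial_s\log g_s(y)|\leq(1+y^2)/10$. At least $L/(14(1+y^2))$ grid values lie within distance $1/(1+y^2)$ of a given grid value $s$. Hence $g_s(y)/\overline g(y)\leq16(1+y^2)$. Gaussian tail bounds then give $B_n\leq c\log^2n$.

Next we bound the $s_i$. At least half of the grid values are at least $8.5$, so $\overline g(y)\geq ce^{-y^2/17}$. On a fixed complex neighborhood of $[5,12]$ we have $\operatorname{Re}(1/s)\geq1/13$, and thus $|g_s(y)|^2\leq ce^{-y^2/13}$. It follows that $s\mapsto g_s/\overline g$ is a holomorphic map into $L^2(\overline g)$ there, bounded uniformly in $L$. The first $\ell$ terms of its Chebyshev series approximate it on $[5,12]$ with error exponentially small in $\ell$. Taking products, we find a space of dimension at most $\ell^2$ that is exponentially close to every $f_j$. So there is $r\leq c\log^2N$ with $\sum_{i>r}s_i^2\leq M/N$.

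Under the hypotheses of Theorem~\ref{thm:learned}, \eqref{eq:split} now gives, for every basis rule,
\[
\E\big[\err^{\,2}\big]\leq(1+\varepsilon)^2\widehat\cA_K+c\,\frac{\big(M+K\log^2(MN)\big)\log^2N}{\varepsilon N}.
\]
In this example the product $MK$ is replaced by $M+K$, up to logarithms.

\section{Conclusion}\label{sec:conclusion}

We have shown that the sampling term $MK/N$ in the error bound of \cite{JH} can be replaced by a constant multiple of $\min\{MK,r(M+BK)\}/N$, relative to the best expansion of rank $r$, and that this order is optimal. The estimator adapts to $r$ and $B$ and uses only the second moments that orthonormality provides. The same order holds when the sampling density is unknown and the basis is learned from the training observations.

Several limitations remain. Our constant is large and has not been optimized, so the improvement concerns the order of the error; we have not tested the estimator numerically. The learned basis must be recomputed for each observed point, although not at each step of a Markov chain. Theorem~\ref{thm:learned} applies to variable-bandwidth diffusion maps, but we have bounded $\widehat\cA_r$ by population quantities only for fixed dictionaries and fixed kernels. Finally, as in \cite{JH}, the error is measured at the training parameters. Bounding the interpolation error between them requires a regularity assumption in $\bm\theta$.

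\end{document}
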